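\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Metastability of bandwidth-sharing networks under proportional fair allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jonckheere and L\'opez proved that Markovian bandwidth-sharing networks are geometrically ergodic under proportional fairness and under its reversible modification. We show that neither result holds with constants polynomial in the number $N$ of classes. For proportional fairness we construct, at arbitrarily light load, wireline networks with routes of bounded length and three mean flow sizes which, started empty, need a time $e^{cN}$ to approach their stationary measure. If long routes are allowed, the exponent of convergence is itself at most $e^{-cN}$. For the reversible modification, both bounds hold on a two-level tree at load $4/5$. Conversely, for bounded traffic parameters and load bounded away from one, both allocations mix in time $e^{O(N\log N)}$ on every convex capacity set. The insensitive store-and-forward allocation mixes in polynomial time on all our examples.
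\end{abstract}

\section{Introduction}

A bandwidth-sharing network models $N$ classes of flows whose transfer speeds are adjusted to the current congestion. Flows of class $i$ arrive according to a Poisson process of rate $\lambda_i$ and have exponential sizes of mean $1/\mu_i$, all independently. The vector $X$ of flow counts is then a Markov process on $\mathbb Z_+^N$ with rates
$$q(x,x+e_i)=\lambda_i,\qquad q(x,x-e_i)=\mu_i\phi_i(x).$$
The allocation $\phi(x)$ lies in a capacity set $\C\subset\mathbb R_+^N$, which is compact, convex and downward closed, and $\phi_i(x)=0$ if $x_i=0$. With $\rho_i=\lambda_i/\mu_i$, the \emph{load} is the smallest $r$ such that $\rho\in r\C$. In a \emph{wireline} network, $\C$ is defined by one constraint $\sum_{i\in\ell}\eta_i\le c_\ell$ for each link $\ell$, and the route of a class is the set of links that it uses.

The proportional fair allocation (PF) is the maximizer in
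$$P(x)=\max_{\eta\in\C}\ \sum_{i:\,x_i>0}x_i\log\eta_i .$$
Massouli\'e \cite{M} introduced a reversible version of it, the modified proportional fair allocation (mPF), given by $\phi_i^{mPF}(x)=\exp(P(x)-P(x-e_i))$ for $x_i>0$. He conjectured that the two have the same stationary large deviations. The work of Jonckheere and L\'opez on this conjecture rests on the geometric ergodicity of both processes \cite[Propositions 5 and 6]{JL}: at any load below one, the law $P_t^0$ of the network started empty and the stationary measure $\pi$ satisfy
\begin{equation}\label{eq:geo}
|P_t^0(x)-\pi(x)|\le K_1e^{-K_2t}\qquad\text{for all $x$ and $t$}.
\end{equation}
This is what allows them to replace $\pi$ by a transient law.

We ask how good the constants in (\ref{eq:geo}) can be on large networks. The question also has a practical side: under PF, $\pi$ has no closed form in general, and one estimates it by running the process. Writing $d(t)$ for the total variation distance between $P_t^0$ and $\pi$, we consider:
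\begin{enumerate}
\item the \emph{mixing time} $\tmix=\inf\{t:d(t)\le1/4\}$;
\item the \emph{exponent of convergence} $\gamma$, the supremum of the $K_2$ for which (\ref{eq:geo}) holds with some $K_1$, however large.
\end{enumerate}

Known results suggest a fast relaxation. PF has convex Lyapunov functions \cite{BM,M}, which yield explicit transient and stationary bounds \cite{STZ}. In heavy traffic, under suitable conditions, it has an insensitive product form limit \cite{KKLW,VZZ}. Metastability, on the other hand, is well documented in loss networks with rerouting or mobility \cite{GHK,AFRT,T}, and exponential mixing times are proved for dynamic alternative routing in \cite{O}. For fair bandwidth sharing it is discussed in \cite{Ma}, in a model where retransmissions waste capacity. For the standard model above, with bounded traffic parameters and load bounded away from one, we know of no earlier superpolynomial lower bound.

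Our main result is that PF itself can be metastable, however light the load.

\begin{theorem}\label{th:PF}
For every $r\in(0,1)$ there are constants $c>0$ and $D$, and two sequences of wireline networks with $N\to\infty$ classes and load at most $r$, on which PF satisfies
\begin{equation}\label{eq:slow}
d(t)\ge1-e^{-cN}\qquad\text{for all }t\le e^{cN}.
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item in the first sequence, each route has at most $D$ links and each link carries at most $D$ classes;
\item in the second sequence, there are at most $N^2$ links and $\gamma^{PF}\le e^{-cN}$.
\end{enumerate}
The capacities take three values and the mean flow sizes take three values, all of them absolute constants. The arrival rates take four values, which depend only on $r$.
\end{theorem}

No queue is congested in these networks: each coordinate is dominated by a lightly loaded M/M/1 queue. The construction uses a cell of classes in which a cut in the total bandwidth makes one class faster. That class has short flows, and the cell competes with its neighbours only while that class is present. A population of cells that loses the competition therefore competes less often, and keeps losing. That a rate can react in this way to a capacity is known, see \cite{TWL}; here we turn the effect into a feedback loop. We have not tried to optimize the constants, and our $c$ is very small.

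The reversible allocation mPF can be slow for a simpler reason, already on the tree networks of \cite[Example 2]{JL}.

\begin{theorem}\label{th:mPF}
Let $\C=\{\eta\in[0,1]^N:\sum_i\eta_i\le N/2\}$, $\lambda_i=2/5$ and $\mu_i=1$. There is $c>0$ such that, for all large $N$, mPF satisfies (\ref{eq:slow}) and $\gamma^{mPF}\le e^{-cN}$.
\end{theorem}

Our last result shows that these mixing times are the worst possible, up to a factor $\log N$ in the exponent. It also shows that they are caused by the allocation rather than by the network. For this we use the store-and-forward allocation (SF), which is insensitive and has the same large deviations rate function as mPF \cite{W}.

\begin{theorem}\label{th:upper}
Suppose that the load is at most $r<1$ and that $N\ge2$.
\begin{enumerate}[(i)]
\item If all $\lambda_i$ lie in $[1/\beta,\beta]$, then PF and mPF satisfy $\tmix\le e^{CN\log N}$, where $C$ depends only on $r$ and $\beta$.
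\item Consider a wireline network with $L$ links, capacities at least $1$, and routes of at most $D$ links. Then the spectral gap of SF is at least $g=(1-\sqrt r)^2\min_i\mu_i/D$, and $d^{SF}(t)\le(1-r)^{-L/2}e^{-gt}$.
\end{enumerate}
\end{theorem}

In particular SF mixes in time $O(N)$ on the networks of Theorems \ref{th:PF}(i) and \ref{th:mPF}, and in time $O(N^3)$ on those of Theorem \ref{th:PF}(ii).

Section \ref{sec:static} describes the networks of Theorem \ref{th:PF} and their PF allocation. Section \ref{sec:PF} studies their dynamics and proves Theorem \ref{th:PF}. Theorems \ref{th:mPF} and \ref{th:upper} are proved in Sections \ref{sec:mPF} and \ref{sec:upper}.

\section{Properties of the allocation on a network of cells}\label{sec:static}

\paragraph{Notations}
We write $|\cdot|$ for the $l_1$-norm of a vector and for the cardinality of a set, $\one$ for a vector of ones, and $\cL$ for the generator. The positive constants $c$ and $C$ may change from line to line and never depend on $N$. We fix
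$$k=1000,\qquad K=k^2+1,\qquad \delta=(k+1)\eps,\qquad \Delta=K\eps-\delta=k(k-1)\eps,$$
where $0<\eps\le1/(2K)$ will be chosen in Lemma \ref{lem:W}.

\subsection{The network}

A \emph{cell} is a set of $K$ classes: one \emph{mouse} and $k^2$ \emph{elephants}, the latter divided into $k$ groups of $k$. We take two sets $A$ and $B$ of $m$ cells each, so that $N=2Km$, and a bipartite graph $G$ between $A$ and $B$. There are three kinds of links.
\begin{enumerate}[(L1)]
\item Each class has its own link, of capacity $1$.
\item In each cell of $A$, each group of elephants shares with the mouse a link of capacity $k+1-\delta$.
\item For each edge $ab$ of $G$, the $2K$ classes of $a$ and $b$ share a link of capacity $2K-K\eps$.
\end{enumerate}

It is convenient to work with the deficits $y_i=1-\eta_i\in[0,1]$. Let $x_v$ and $y_v$ be the restrictions of $x$ and $y$ to the cell $v$. A link (L2) requires the deficits of its classes to sum to at least $\delta$. A link (L3) requires $|y_a|+|y_b|\ge\delta+\Delta$. Under these constraints PF minimizes the cost $-\sum_ix_i\log(1-y_i)$, and absent classes have deficit $1$ at no cost.

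\begin{lemma}\label{lem:basic}
Under PF, every class that is present has rate at least $1/2$. If the mouse of a cell is absent, every elephant present in that cell has rate $1$.
\end{lemma}

\begin{proof}
A deficit $y_i=K\eps\le1/2$ satisfies by itself all the links of class $i$, so a larger one is not optimal. An absent mouse satisfies by itself all the links (L2) and (L3) that meet its cell.
\end{proof}

\subsection{The response of a cell}

\begin{definition}
A cell $v$ is full in state $x$ if $x_v\ge\one$, and active if $x_v=\one$.
\end{definition}

Fix $x$. For $u\in[0,\Delta]$, let $J_v(u)$ be the minimal cost of the classes of $v$, under the constraints (L2) and $|y_v|\ge\delta+u$ if $v\in A$, and under the constraint $|y_v|\ge u$ if $v\in B$.

\begin{lemma}\label{lem:J}
The function $J_v$ is nondecreasing. It is constant if $v$ is not full, and $2|x_v|$-Lipschitz if $v$ is full. If $v$ is active, then $1-2\eps\le J_v'\le1+2\eps$, and at the minimizer the rate of the mouse is
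\begin{equation}\label{eq:mouse}
1-\delta+\frac{u}{k-1}\in[1-\delta,1-\eps]\ \text{ if }v\in A,\qquad
1-\frac uK\in[1-\eps,1]\ \text{ if }v\in B.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is clear, and an absent class satisfies the constraint on $|y_v|$ at no cost. If the minimizer for $u$ is not feasible for $u'>u$, raise one deficit until it is. This deficit increases by at most $u'-u$ and stays below $K\eps\le1/2$, which gives the Lipschitz bound.

Let $v$ be active, so that the cost is strictly convex. If $v\in B$, all deficits equal $u/K\le\eps$, and $J_v'(u)=1/(1-u/K)$. If $v\in A$, give each elephant the deficit $\omega=u/(k(k-1))\in[0,\eps]$, and give the mouse the deficit $y_0=\delta-k\omega\ge\omega$. The constraints (L2) and the constraint on $|y_v|$ are then tight. Put
$$q=\frac1{k-1}\Big(\frac1{1-y_0}-\frac1{1-\omega}\Big)\in[0,2\eps],\qquad p=\frac1{1-\omega}-q\in[1-2\eps,1+2\eps].$$
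Then $1/(1-\omega)=p+q$ and $1/(1-y_0)=p+kq$. These are the optimality conditions, with multiplier $q$ for each link (L2) and $p$ for the constraint on $|y_v|$. Differentiating the cost gives $J_v'(u)=p$.
\end{proof}

Note the sign in (\ref{eq:mouse}): when an active cell of $A$ gives up bandwidth, its mouse speeds up.

Now let $y$ be the vector of PF deficits, and set
$$u_a=\min(|y_a|-\delta,\Delta)\quad(a\in A),\qquad u_b=\min(|y_b|,\Delta)\quad(b\in B).$$
Then
\begin{equation}\label{eq:cover}
u\in[0,\Delta]^{A\cup B},\qquad u_a+u_b\ge\Delta\ \text{ for each edge }ab.
\end{equation}
Conversely, for any solution of (\ref{eq:cover}), the minimizers of the separate cells form a feasible allocation. Hence $u$ minimizes $\sum_vJ_v(u_v)$ under (\ref{eq:cover}), and $y_v$ attains $J_v(u_v)$. In particular (\ref{eq:mouse}), with $u=u_v$, gives the PF rate of the mouse in every active cell.

\subsection{A majority rule}

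Given $h>0$, we shall assume:
\begin{quote}
(H)\quad any $h$ or more cells of $A$ and any $h$ or more cells of $B$ are joined by at least one edge.
\end{quote}
The complete bipartite graph satisfies (H). If $h=\theta m$ with $\theta\in(0,1)$ fixed, so does a graph of bounded degree. Indeed, take the union of $\lceil2/\theta^2\rceil$ independent uniform perfect matchings. One matching misses a given pair of sets with probability at most $(1-\theta)^{\theta m}$, so (H) fails with probability at most $4^me^{-2m}<1$.

Let $n_A(x)$ and $n_B(x)$ be the numbers of active cells in $A$ and in $B$. Let $w(x)$ be the sum of $2|x_v|$ over the cells that are full but not active. Define
$$\cE_0(x)=\{a\in A\text{ active}:u_a\ne0\},\qquad \cE_\Delta(x)=\{a\in A\text{ active}:u_a\ne\Delta\}.$$
The mouse of an active cell of $A$ has rate $1-\delta$ unless the cell is in $\cE_0$, and rate $1-\eps$ unless the cell is in $\cE_\Delta$. The next lemma says that the side with more active cells decides which rate prevails.

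\begin{lemma}\label{lem:maj}
Assume (H), $w\le h$ and $n_A,n_B\le2h/\eps$.
\begin{enumerate}[(a)]
\item If $n_B\le h$ or $n_A\ge n_B+10h$, then $|\cE_0|\le3h$.
\item If $n_B\ge n_A+10h$, then $|\cE_\Delta|\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S$ be the set of active cells $b\in B$ with $u_b<\Delta$. Lower every positive $u_a$, $a\in A$, and raise every $u_b<\Delta$, $b\in B$, by the same small amount. This preserves (\ref{eq:cover}), so optimality and Lemma \ref{lem:J} give
$$(1-2\eps)|\cE_0|\le(1+2\eps)|S|+w.$$
If $|S|\le h$, we get $|\cE_0|\le3h$. Suppose that $|S|>h$, so that $n_B>h$. By (\ref{eq:cover}), no edge joins $S$ to an active cell of $A\setminus\cE_0$. Thus $|\cE_0|>n_A-h$ by (H), and
$$n_A-n_B<2\eps(n_A+n_B)+2h\le10h,$$
which contradicts the assumption.

(b) Let $S'$ be the set of active cells $b\in B$ with $u_b>0$. Exchanging the two sides gives $(1-2\eps)|S'|\le(1+2\eps)|\cE_\Delta|+w$. If $|\cE_\Delta|>h$, then $|S'|>n_B-h$ by (H), and in the same way $n_B-n_A<10h$.
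\end{proof}

\section{Metastability under proportional fairness}\label{sec:PF}

The traffic depends on two small constants $\sigma\le1/2$ and $\alpha\le\min(r/2,1/100)$:
\begin{center}
\begin{tabular}{c|cccc}
 & mice of $A$ & elephants of $A$ & mice of $B$ & elephants of $B$\\ \hline
$\mu_i$ & $1$ & $\sigma$ & $\sigma$ & $\sigma^2$\\
$\rho_i$ & $\alpha$ & $\alpha$ & $(1+980\eps)\alpha$ & $\alpha$
\end{tabular}
\end{center}
The load is at most $2\alpha\le r$. We set
$$\tau=\frac1{24\delta}\ge1,\qquad n=m\alpha^K,\qquad h=\eps n,$$
and assume that $G$ satisfies (H). Both $n$ and $h$ are proportional to $N$. We say that an event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-e^{-cN}$ for all large $m$.

The plan is as follows. Side $B$ has about $n+980h$ active cells, whichever side has the majority. Side $A$ has about $n+1001h$ when it has the majority, and about $n$ when it does not. Side $A$ fills first, because it is faster, and then keeps a narrow majority for an exponential time. A rare fluctuation eventually gives $B$ a wide majority, which lasts far longer and carries the stationary measure.

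\subsection{Comparison with independent queues}

For each class $i$, take a Poisson process of arrivals of rate $\lambda_i$ and a Poisson process of \emph{marks} of rate $\mu_i$, on the whole real line. Each mark carries a uniform label $U\in[0,1]$, and all these objects are independent. We set $X(0)=0$, and let a mark of class $i$ at time $s$ cause a departure if $U\le\phi_i(X(s-))$.

For $\nu\in[1/2,1]$, let $Q_i^\nu$ be the stationary M/M/1 queue that uses the same arrivals and the marks with $U\le\nu$. Put $Z=Q^{1/2}$. Then $Q^\nu\le Z$, and $X\le Z$ by Lemma \ref{lem:basic}.

Let $S_A^\nu(t)$ be the number of cells of $A$ whose mouse has $Q_i^\nu(t)>0$ and whose elephants all have $Q_i^1(t)>0$. Define $S_B^\nu(t)$ in the same way. These counts are binomial, with means $n/\nu$ and $(1+980\eps)n/\nu$. We need four of them. Their means lie in $[n,2n]$ and satisfy
\begin{equation}\label{eq:means}
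\begin{aligned}
&n+1001h\le\EE S_A^{1-\delta}\le n+1002h,&\qquad&\EE S_A^{1-\eps}\le n+2h,\\
&\EE S_B^{1}=n+980h,&&\EE S_B^{1-\eps}\le n+982h.
\end{aligned}
\end{equation}

\begin{definition}
A cell $v$ is regular at time $t$ if $Z_v(t)=\one$ and:
\begin{enumerate}[(R1)]
\item each class $i$ of $v$ has had exactly one arrival since $Z_v$ was last equal to $0$, and this arrival occurred after time $t-\tau/\mu_i$;
\item no elephant of $v$ has had an arrival or a mark since the arrival of the mouse.
\end{enumerate}
\end{definition}

Let $W_v(t)=2|Z_v(t)|$ if $Z_v(t)\ge\one$ and $v$ is not regular at time $t$, and $W_v(t)=0$ otherwise. The process $W=\sum_vW_v$ is stationary.

\begin{lemma}\label{lem:W}
One can choose absolute constants $\eps$ and $\sigma$, with $8K\sigma\tau^2\le\eps$, such that $\PP(W(t)>h)\le e^{-h/2}$ for all small enough $\alpha$ and all $m$.
\end{lemma}

\begin{proof}
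In this proof $C$ depends only on $K$. The $Z_i(t)$ are independent geometric variables with ratios $2\rho_i\le4\alpha$. Hence $\PP(Z_v=\one)\le C\alpha^K$, and
$$\EE\big[e^{2|Z_v|};\,Z_v\ge\one,\ Z_v\neq\one\big]\le C\alpha^{K+1}.$$

Condition on $Z_v(t)=\one$ and run time backwards from $t$. By reversibility, the queues can be driven by independent down clocks of rates $\mu_i/2$ and up clocks of rates $\lambda_i$. The down jumps are the arrivals of forward time. The marks with $U>1/2$ are independent of $Z$. Let $\mu_e$ be the value of $\mu_i$ for the elephants of $v$. The cell is regular as soon as:
\begin{itemize}
\item the down clock of each class $i$ rings before time $\tau/\mu_i$;
\item no up clock rings before time $\tau/\mu_e$;
\item the down clock of the mouse rings before any down clock of an elephant, and before any mark of an elephant with $U>1/2$.
\end{itemize}
These conditions fail with probabilities at most $Ke^{-\tau/2}$, $2K\alpha\tau/\sigma$ and $2K\sigma$. Therefore
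$$\EE e^{W_v}-1\le C\alpha^K\big(e^{-\tau/2}+\sigma+\alpha\tau/\sigma\big).$$
Since $\tau$ is proportional to $1/\eps$, we can choose $\eps$ with $Ce^{-\tau/2}\le\eps/6$. We then choose $\sigma$ with $C\sigma\le\eps/6$ and $8K\sigma\tau^2\le\eps$. For small $\alpha$ the right-hand side is at most $\eps\alpha^K/2$, and it is at most $\eps\alpha^K/4$ if we replace $\eps/6$ by $\eps/12$ in these choices, as we now do. The $2m$ variables $W_v$ are independent, so $\EE e^W\le e^{h/2}$, and Markov's inequality concludes.
\end{proof}

From now on $\eps$, $\sigma$ and $\alpha$ are fixed in this way. We write $n_A(t)$ for $n_A(X(t))$, and similarly for $n_B$, $w$, $\cE_0$ and $\cE_\Delta$.

Let $M_0(t)$ be the number of marks, at positive times $s\in(t-\tau,t]$, that have $U>1-\delta$ and belong to the mouse of a cell of $\cE_0(s-)$. Let $\bar M_0(t)$ count only those for which $|\cE_0(s-)|\le3h$. Define $M_\Delta$ and $\bar M_\Delta$ in the same way from $\cE_\Delta$.

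\begin{lemma}\label{lem:comp}
At all times $t\ge0$,
\begin{equation}\label{eq:up}
w\le W,\qquad n_A\le S_A^{1-\delta}+W,\qquad n_B\le S_B^{1-\eps}+W.
\end{equation}
At all times $t\ge\tau/\sigma$,
\begin{equation}\label{eq:A}
S_A^{1-\delta}-W-M_0\ \le\ n_A\ \le\ S_A^{1-\eps}+W+M_\Delta.
\end{equation}
At all times $t\ge\tau/\sigma^2$,
\begin{equation}\label{eq:B}
n_B\ge S_B^1-W.
\end{equation}
\end{lemma}

\begin{proof}
The bound $w\le W$ follows from $X\le Z$. A cell that is active, or is counted in some $S^\nu$, has $Z_v\ge\one$. At most $W$ such cells are not regular, so it suffices to compare the contributions of a regular cell $v$.

If the current busy period of $Z_v$ began before time $0$, then by (R1) some class has had no arrival in $[0,t]$, and $v$ is not active. This case does not affect the upper bounds. In the lower bounds it is excluded by (R1) and the restrictions on $t$.

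Otherwise $X_v$ and all the $Q^\nu_v$ vanish just before the busy period. By Lemma \ref{lem:basic}, the elephants of $X_v$ coincide with those of $Q_v^1$ until the mouse arrives. By (R2) they do not move afterwards. If one of them is absent, $v$ is counted nowhere. If all are present, $v$ is active from the arrival of the mouse until its departure. It is counted in $S^\nu(t)$ exactly when the mouse has had no mark with $U\le\nu$ since it arrived. The ranges in (\ref{eq:mouse}) now give (\ref{eq:up}) and (\ref{eq:B}).

Finally let $v\in A$, so that its mouse arrived after time $t-\tau$. If $v$ is counted in $S_A^{1-\delta}$ but is not active, the mouse left at a mark with $U>1-\delta$. Its rate then exceeded $1-\delta$, so this mark is counted in $M_0$. If $v$ is active but is not counted in $S_A^{1-\eps}$, the mouse survived a mark with $U\le1-\eps$. Its rate was then below $1-\eps$, and $U>1-\delta$, so this mark is counted in $M_\Delta$.
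\end{proof}

We shall use the following elementary bound. Let $Y$ be a sum of independent indicators with mean at most $h/4$, or the number of points of a point process whose compensator is at most $h/4$. Then $\EE e^Y\le e^{(e-1)h/4}$, and so
\begin{equation}\label{eq:small}
\PP(Y>h)\le e^{-h/2}.
\end{equation}

\begin{lemma}\label{lem:unif}
Let $I\subset\mathbb R_+$ be a deterministic interval of length $T\ge1$, and let $1\le j\le250$. With probability at least $1-CNT\exp(-j^2\eps^2n/6)$, the following holds throughout $I$: each of $W$, $\bar M_0$ and $\bar M_\Delta$ is at most $h$, and each of the four counts in (\ref{eq:means}) is within $jh$ of its mean.
\end{lemma}

\begin{proof}
Note that $j^2\eps^2n/6\le h/2$. Call a time bad if $W>h$ or if one of the four counts is further than $jh$ from its mean. By Lemma \ref{lem:W} and Chernoff's bound, a fixed time is bad with probability $p\le9\exp(-j^2\eps^2n/6)$.

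As long as no arrival or mark occurs, the counts are constant and $W$ does not decrease. Arrivals and marks have total rate at most $2N$. Hence, with conditional probability at least $1/e$, the first bad time in $I$ is followed by a bad interval of length $1/(2N)$. Comparing with the expected measure of the set of bad times, we obtain
\begin{equation}\label{eq:sweep}
\PP(I\text{ contains a bad time})\le2eN(T+1)\,p.
\end{equation}

The marks counted in $\bar M_0$ form a point process of intensity at most $3h\delta$, and so do those counted in $\bar M_\Delta$. Over an interval of length $2\tau$ the compensator is at most $h/4$. Every window $(t-\tau,t]$ with $t\in I$ lies in one of at most $T+2$ fixed intervals of length $2\tau$, and we apply (\ref{eq:small}) to each of them.
\end{proof}

On the event of Lemma \ref{lem:unif}, (\ref{eq:up}) gives $w\le h$ and $n_A,n_B\le n+1253h\le2h/\eps$. Lemma \ref{lem:maj} therefore applies at all times of $I$.

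\subsection{The two phases}

\begin{proposition}[The phase reached from the empty state]\label{prop:first}
Let $T_1=\exp(\eps^2n/12)$. W.h.p., $n_A(t)\ge n+998h$ for all $t\in[\tau/\sigma,T_1]$.
\end{proposition}

\begin{proof}
A given cell of $B$ receives an arrival in each of its classes during $[0,\tau/\sigma]$ with probability at most
$$2\alpha\tau(\alpha\sigma\tau)^{K-1}\le2\sigma\tau^2\alpha^K\le\eps\alpha^K/4 .$$
By (\ref{eq:small}), w.h.p.\ $n_B\le h$ on $[0,\tau/\sigma]$. We work on this event and on the event of Lemma \ref{lem:unif} with $I=[0,T_1]$ and $j=1$, which also holds w.h.p.

Let $\zeta$ be the first time at which $|\cE_0|>3h$. By Lemma \ref{lem:maj}(a), $\zeta>\tau/\sigma$. For $\tau/\sigma\le t\le\min(\zeta,T_1)$ we have $M_0(t)=\bar M_0(t)$. Hence (\ref{eq:means}), (\ref{eq:up}) and (\ref{eq:A}) give
$$n_A(t)\ge n+998h,\qquad n_B(t)\le n+984h.$$
Lemma \ref{lem:maj}(a) then yields $|\cE_0(t)|\le3h$. This rules out $t=\zeta$, so $\zeta>T_1$.
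\end{proof}

\begin{proposition}[The stationary phase]\label{prop:second}
For all large $m$,
$$\pi^{PF}(n_A\le n+254h)\ge1-e^{-cN}.$$
\end{proposition}

\begin{proof}
Let $T_2=\exp(4000\eps^2n)$, fix $s\ge\tau/\sigma^2$, and put $I=[s,s+2T_2]$. All the estimates below are uniform in $s$. Since $250^2/6>4000$, the event of Lemma \ref{lem:unif} for $I$ and $j=250$ holds w.h.p.

\paragraph{First step:} side $B$ has a large fluctuation. Let $\xi$ be the first time $t\ge s$ at which $S_B^1(t)\ge n^*:=\lceil n+1016h\rceil$. For a binomial variable $S$ with parameters $m$ and $p$, the usual relative entropy lower bound gives
$$\PP(S=n^*)\ge\frac1{m+1}\exp\Big(-\frac{(n^*-mp)^2}{mp(1-p)}\Big).$$
For $S=S_B^1$ and large $m$, we have $0\le n^*-mp\le37h$ and $mp(1-p)\ge n/2$. Hence
$$p^*:=\PP(S_B^1\ge n^*)\ge\exp(-3000\eps^2n).$$
The queues $Q_i^1$ of side $B$ form a stationary reversible process, with spectral gap $\min_i(\sqrt{\mu_i}-\sqrt{\lambda_i})^2\ge\sigma^2/4$. The time that it spends in $\{S_B^1\ge n^*\}$ during $[s,s+T_2]$ thus has mean $T_2p^*$ and variance at most $8T_2p^*/\sigma^2$. By Chebyshev's inequality, w.h.p.\ $\xi\le s+T_2$.

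\paragraph{Second step:} side $B$ holds the majority during $[\xi,\xi+\tau]$. Choose $n^*\le2n$ of the cells counted in $S_B^1(\xi)$. Such a cell remains counted until it receives a mark. By the strong Markov property, these cells receive a mark in $(\xi,\xi+\tau]$ independently, each with probability at most $K\sigma\tau\le\eps/8$. By (\ref{eq:small}), w.h.p.\ $S_B^1\ge n+1015h$ on $[\xi,\xi+\tau]$.

The time $\xi$ depends only on the arrivals and marks of $B$, so it is independent of the process $S_A^{1-\delta}$. By Lemma \ref{lem:unif} with $j=1$, w.h.p.\ $S_A^{1-\delta}\le n+1003h$ on $[\xi,\xi+\tau]$.

We now work on all the events above. By (\ref{eq:up}) and (\ref{eq:B}),
$$n_A\le n+1004h,\qquad n_B\ge n+1014h\qquad\text{on }[\xi,\xi+\tau].$$
Lemma \ref{lem:maj}(b) gives $|\cE_\Delta|\le h$ on this interval.

\paragraph{Third step:} the majority of $B$ sustains itself. Let $\zeta$ be the first time after $\xi$ at which $|\cE_\Delta|>3h$. We have just seen that $\zeta>\xi+\tau$. For $t\in I$ with $\xi+\tau\le t\le\zeta$ we have $M_\Delta(t)=\bar M_\Delta(t)$. Hence (\ref{eq:means}), (\ref{eq:A}) and (\ref{eq:B}) give
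$$n_A(t)\le n+254h,\qquad n_B(t)\ge n+729h.$$
Lemma \ref{lem:maj}(b) rules out $t=\zeta$, so $\zeta>s+2T_2$. Thus $n_A(s+2T_2)\le n+254h$ w.h.p., and we conclude by letting $s\to\infty$ with $m$ fixed.
\end{proof}

\noindent\textbf{Proof of (\ref{eq:slow}) and of Theorem \ref{th:PF}(i):}
By the two propositions, the event $\{n_A\ge n+998h\}$ shows that $d(T_1)\ge1-2e^{-cN}$. Since $d$ is nonincreasing, (\ref{eq:slow}) holds with a smaller $c$, for every graph satisfying (H). For (i), take a graph of bounded degree that satisfies (H) with $\theta=\eps\alpha^K$. \hfill$\Box$

\subsection{The exponent of convergence}

The bound (\ref{eq:slow}) does not by itself control $\gamma$, since a non-reversible process might satisfy (\ref{eq:geo}) with a huge $K_1$. For finite chains, the discrepancy between bottlenecks and eigenvalues is controlled by the number of states \cite{MS}. We use the same principle, after reducing the number of relevant states to $e^{o(N)}$ by symmetry.

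\medskip
\noindent\textbf{Proof of Theorem \ref{th:PF}(ii):}
Let $G$ be complete. There are $N+km+m^2\le N^2$ links. The dynamics are invariant under permutations of the cells within $A$ and within $B$, so the orbit of $X$ is a Markov process. The measures $P_t^0$ and $\pi$ are uniform on each orbit, so passing to orbits does not change $d(t)$.

\paragraph{First step:} reduction to few orbits. Let $V(x)=\sum_i2^{x_i}$ and $g_1=\sigma^2/8$. Since $\rho_i\le1/8$, Lemma \ref{lem:basic} gives $\cL V\le-g_1V+N$. Hence
$$\EE^xV(X(t))\le e^{-g_1t}V(x)+(1-e^{-g_1t})N/g_1 .$$
The set $F=\{V\le8N/g_1\}$ therefore has mass at least $7/8$ under each $P_t^0$ and under $\pi$. All coordinates are at most $C\log N$ on $F$, so the number $R$ of orbits in $F$ satisfies
$$R\le(m+1)^{2(C\log N)^K}=e^{o(N)}.$$
Off $F$ we have $\EE^xV(X(1))\le e^{-g_0}V(x)$, for a constant $g_0\in(0,1)$. Let $H$ be the first integer $j\ge1$ with $X(j)\in F$. The usual supermartingale argument gives $\EE^xe^{g_0H}\le V(x)$ for $x\notin F$. It follows that $\EE^xe^{g_0H}\le e^{g_0}\EE^xV(X(1))\le CN$ for $x\in F$.

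\paragraph{Second step:} generating functions. For orbits $o,o'\subset F$, let
$$\Gamma_{oo'}(z)=\EE^o\big[z^H;X(H)\in o'\big].$$
This $R\times R$ matrix is analytic in $|z|<e^{g_0}$. Its rows have $l_1$-norm at most $CN$ there, and $\Gamma(0)=0$. Fix an orbit $o\subset F$. For $|z|<1$,
$$f(z):=\sum_{j\ge0}\big(P_j^0(o)-\pi(o)\big)z^j=\big[(\mathrm{Id}-\Gamma(z))^{-1}\big]_{0o}-\frac{\pi(o)}{1-z}.$$
By Cramer's rule, $f=f_1/f_2$ with $f_2(z)=(1-z)\det(\mathrm{Id}-\Gamma(z))$. Both $f_1$ and $f_2$ are analytic in $|z|<e^{g_0}$ and bounded there by $e^\Lambda$, where $\Lambda=CR\log N=e^{o(N)}$. Moreover $f_2(0)=1$.

Let $0<g<\min(\gamma,g_0)$. As $o$ is finite, $f$ is analytic in a neighbourhood of the disc $|z|\le e^g$. On the circle $|z|=e^g$, the mean of $\log|f_2|$ is nonnegative by Jensen's formula. So the mean of $\log^-|f_2|$ is at most $\Lambda$, and the mean of $\log^+|f|$ is at most $2\Lambda$. Since $\log|f|$ is subharmonic, the Poisson kernel bound gives
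$$\log|f(z)|\le2\Lambda\coth(g/4)\le10\Lambda/g\qquad\text{for }|z|=e^{g/2}.$$
By Cauchy's estimate,
$$|P_j^0(o)-\pi(o)|\le\exp(10\Lambda/g-gj/2).$$

Take $j=\lfloor e^{cN}\rfloor$, with $c$ as in (\ref{eq:slow}). For large $N$, the left-hand sides sum over $o\subset F$ to at least $2d(j)-1/4\ge1$, so one of them is at least $1/R$. Hence $g^2j/2\le10\Lambda+\log R$, and $g\le e^{-cN/3}$ for large $N$. Since $g_0$ is a constant, this proves $\gamma^{PF}\le e^{-cN/3}$. \hfill$\Box$

\section{Metastability of modified proportional fairness on a tree}\label{sec:mPF}

On the tree of Theorem \ref{th:mPF}, if each class has at most one flow, the mPF rates drop by a factor of about $e$ as soon as the shared link is oversubscribed. This creates a congested phase, which the empty network takes very long to find.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:mPF}:}
Let $\|x\|_0$ be the number of classes present, and let $\mathcal U=\{x:\|x\|_0\le N/2\}$. On $\mathcal U$ we have $P=0$, so mPF gives rate $1$ to each class present. Until it leaves $\mathcal U$, the process thus consists of independent M/M/1 queues of load $2/5$. These are dominated by their stationary versions, which lie outside $\mathcal U$ at a fixed time with probability at most $e^{-N/50}$, by Hoeffding's inequality. The argument for (\ref{eq:sweep}) shows that the process stays in $\mathcal U$ up to time $T=e^{N/100}$ with probability at least $1-e^{-cN}$.

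By reversibility, $\pi(x)=\pi(0)(2/5)^{|x|}e^{-P(x)}$. Since $-x_i\log\eta_i\ge1-\eta_i$ for $x_i\ge1$ and $\eta_i\le1$, we have $-P(x)\ge\|x\|_0-N/2$. Summing over $x$ gives $1/\pi(0)\ge e^{-N/2}(1+2e/3)^N$. Therefore
$$\pi(\mathcal U)\le\pi(0)\Big(\frac53\Big)^N\le\Big(\frac{5\sqrt e}{3+2e}\Big)^N\le0.98^N,$$
and (\ref{eq:slow}) follows.

By the spectral theorem, $P_t^0(0)-\pi(0)=\int e^{-ut}\chi(du)$ for a positive measure $\chi$ of mass at most $1$. By the definition of $\gamma$, this measure is carried by $[\gamma,\infty)$. Also $\one/2\in\C$, so $-P(x)\le|x|\log2$ and $1/\pi(0)\le5^N$. The Cauchy--Schwarz inequality and reversibility give, for large $N$,
$$1\le4d(T)^2\le\frac{P_{2T}^0(0)-\pi(0)}{\pi(0)}\le5^Ne^{-2\gamma T}.$$
Hence $\gamma^{mPF}\le Ne^{-N/100}$. \hfill$\Box$

\section{Upper bounds on the mixing time}\label{sec:upper}

\subsection{Proportional fair allocations}

We use a variant of the quadratic Lyapunov function of \cite{BM}. We also need the inequality $\phi_i^{mPF}(x)\ge e^{-1/x_i}\phi_i^{PF}(x)$ for $x_i\ge1$; see \cite[Lemma 9]{M} and \cite[(11)]{JL}.

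\medskip
\noindent\textbf{Proof of Theorem \ref{th:upper}(i):}
Since $\rho/r\in\C$, we have $\sum_ix_i\log(r\phi_i^{PF}(x)/\rho_i)\ge0$. As $\log u\le u-1$, this gives
\begin{equation}\label{eq:drift}
\sum_ix_i\phi_i^{PF}(x)/\rho_i\ge|x|/r.
\end{equation}
Let $F(x)=\sum_ix_i(x_i+5)/\lambda_i$. We have $(2x_i+4)e^{-1/x_i}\ge2x_i$ for $x_i\ge1$. So, for both allocations,
$$\cL F(x)=\sum_i\big(2x_i+6-(2x_i+4)\phi_i(x)/\rho_i\big)\le6N-2(1/r-1)|x|.$$
In particular the stationary mean of $|x|$ is at most $3Nr/(1-r)$. By (\ref{eq:drift}), in every nonzero state some class has $\phi_i^{PF}\ge\rho_i$. The total departure rate is thus at least $1/(e\beta)$ for both allocations.

Run two independent copies of the network, one started empty and the other stationary. They can be coupled once both are empty. Together they form a network with $2N$ classes and capacity set $\C\times\C$, to which the bounds above apply. Choose $C_0$ so that $\cL F\le-1$ outside $\mathcal K=\{|x|\le C_0N\}$, and so that the pair starts in $\mathcal K$ with probability at least $7/8$.

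From any state of $\mathcal K$, the pair empties before the next arrival with probability at least $(CN)^{-C_0N}$. This attempt has mean duration at most $CN$. If it fails, the state satisfies $|x|\le C_0N+1$, and the mean time to return to $\mathcal K$ is at most $F(x)\le CN^2$. The mean hitting time of $0$ from $\mathcal K$ is therefore at most $e^{CN\log N}$, and Markov's inequality concludes. \hfill$\Box$

\subsection{The store-and-forward allocation}

For each link $\ell$, let $a_\ell=\sum_{i\in\ell}\rho_i/c_\ell$. Let $Y^\ell$ be independent random vectors, supported on the classes of $\ell$, with
$$\PP(Y^\ell=y)=(1-a_\ell)\,|y|!\prod_{i\in\ell}\frac{(\rho_i/c_\ell)^{y_i}}{y_i!}.$$
Let $\pi$ be the law of $\sum_\ell Y^\ell$. The SF allocation, which is due to Massouli\'e, is $\phi_i^{SF}(x)=\rho_i\pi(x-e_i)/\pi(x)$. It does not depend on $\rho$, it is feasible, and it is reversible with stationary measure $\pi$ \cite[Lemma 4.1 and Proposition 4.2]{W}.

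\medskip
\noindent\textbf{Proof of Theorem \ref{th:upper}(ii):}
Write $\nabla_if(x)=f(x+e_i)-f(x)$. Fix a link $\ell$, and put $Y=Y^\ell$ and $p_i=\rho_i/c_\ell\le\rho_i$. For $y\neq0$ we have $\PP(Y=y)=\sum_{i\in\ell}p_i\PP(Y=y-e_i)$. So, for bounded $f$ with $f(0)=0$, Minkowski's inequality gives
$$\|f(Y)\|_2=\Big(\sum_{i\in\ell}p_i\EE f(Y+e_i)^2\Big)^{1/2}\le\Big(\sum_{i\in\ell}p_i\EE\big(\nabla_if(Y)\big)^2\Big)^{1/2}+\sqrt r\,\|f(Y)\|_2 .$$
Hence $\mathrm{Var}\,f(Y)\le(1-\sqrt r)^{-2}\sum_{i\in\ell}\rho_i\EE(\nabla_if(Y))^2$ for every bounded $f$. The Efron--Stein inequality for the independent vectors $Y^\ell$ then gives
$$\mathrm{Var}_\pi f\le\frac{D}{(1-\sqrt r)^2}\sum_i\rho_i\EE_\pi(\nabla_if)^2\le\frac1g\sum_i\lambda_i\EE_\pi(\nabla_if)^2 .$$
The last sum is the Dirichlet form of the process, so the spectral gap is at least $g$. Consequently $2d(t)\le\pi(0)^{-1/2}e^{-gt}$, and $\pi(0)=\prod_\ell(1-a_\ell)\ge(1-r)^L$. \hfill$\Box$

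\section{Conclusion}

The geometric ergodicity of PF and mPF cannot be improved to a bound polynomial in the size of the network. For suitable fixed bounds on the load and on the traffic parameters, the worst mixing time of each lies between $e^{cN}$ and $e^{CN\log N}$. Allocations with the same large deviations rate function can thus differ exponentially in their speed of convergence.

Our construction for PF relies on unequal mean flow sizes, and we do not know whether a wireline example exists with equal means. We also leave open the factor $\log N$, the exponent $\gamma^{PF}$ when routes have bounded length, and the case of balanced fairness.

\end{document}
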